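# Orlicz norms and the Talagrand inequality for Markov chains: a characterization

Claude

*Autonomous unpublished manuscript*

We determine when the Talagrand (Hoffmann-Jørgensen) inequality in Orlicz norm, in its maximal form, holds for Banach space valued, possibly noisy, observations of a stationary Markov chain. For a reversible chain and any convex superlinear Orlicz function, it holds if and only if one explicit inequality links the Orlicz function to the rate at which the chain leaves sets of small measure. For independent variables this is the criterion of Adamczak and Kutek. For regular Orlicz functions, including the power, β-heavy tailed and α-exponential ($\alpha\le1$) ones, we obtain a characterization without reversibility. No regeneration structure is assumed. We deduce that the β-heavy tailed deviation inequality of Chamakh, Gobet and Liu holds for the time averages of a stationary reversible Markov process exactly when the process satisfies the Latała–Oleszkiewicz inequality of exponent $1-1/\beta$. The best constants in the two inequalities are comparable.

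MSC2020 subject classifications: Primary 60E15; secondary 60J05, 60B11, 46E30

Keywords: heavy tails; Orlicz norm; Talagrand inequality; Markov chain; Latała–Oleszkiewicz inequality; logarithmic Sobolev inequality

## 1. Introduction

### 1.1. Concentration inequalities and Orlicz norms

The deviations of a sum of heavy-tailed variables are usually controlled by two quantities: the typical size of the sum, and the size of its largest term. Let $[M]:=\{1,\dots,M\}$. For random variables $(Y_m)_{m\in[M]}$ in a separable Banach space $(B,\|\cdot\|_B)$, set
$$S_k:=\sum_{m\le k}Y_m,\qquad S^*:=\max_{k\in[M]}\|S_k\|_B,\qquad Y^*:=\max_{m\in[M]}\|Y_m\|_B .$$
In this work an *Orlicz function* is a convex increasing bijection $\Psi$ of $\mathbb R^+$ with $\Psi(x)/x\to\infty$. We write
$$\psi:=\ln(1+\Psi),\qquad \|Z\|_\Psi:=\inf\{c>0:\mathbb E\Psi(|Z|/c)\le1\}.$$
The inequality we study is
$$\|S^*\|_\Psi\le K\big(\mathbb ES^*+\|Y^*\|_\Psi\big),\tag{1.1}$$
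with $K$ independent of $B$, of $M$ and of the summands. Following [CGL21], we call it the Talagrand inequality. We keep the maximum over partial sums on both sides, as in [HJ74]. For independent centered summands $\mathbb ES^*\le4\mathbb E\|S_M\|_B$, so (1.1) contains the usual form. Deviation bounds follow from
$$\mathbb P(|Z|>\varepsilon\|Z\|_\Psi)\le2e^{-\psi(\varepsilon)}.\tag{1.2}$$

### 1.2. Independent summands

For independent summands, (1.1) is due to Hoffmann-Jørgensen [HJ74] for powers and to Talagrand [Tal89] for $e^{x^\alpha}-1$, $\alpha\le1$. Chamakh, Gobet and Liu [CGL21] proved it for
$$\Psi^{\mathtt{HT}}_\beta(x):=\exp\big((\ln(1+x))^\beta\big)-1,\qquad\beta>1,$$
where $\beta=2$ is the log-normal scale. For i.i.d. centered summands in a space of type 2 they deduced
$$\mathbb P\big(\|S_M\|_B>K\varepsilon\sqrt M\,\|Y_1\|_{\Psi^{\mathtt{HT}}_\beta}\big)\le2\exp\big(-(\ln(1+\varepsilon))^\beta\big).\tag{1.3}$$
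Adamczak and Kutek [AK23] then settled the independent case: the Talagrand inequality holds if and only if, for some $L$,
$$\psi(sx)\le Ls\big(\psi(x)+\ln(1+s)\big),\qquad s,x\ge L.\tag{1.4}$$

### 1.3. Markov samples

Samples in simulation and learning often come from a Markov chain. Three approaches to their deviations are well developed.

- Regeneration cuts a Harris chain into blocks to which the independent theory applies [Ada08, AB12, AB15]. It needs a minorization condition, and the bounds involve Orlicz norms of whole excursions.
- Mixing or spectral assumptions give moment inequalities. See [Pel85, Sha95] for real variables, and [NRR20] for Hilbert and $L_p$-valued functions of a chain with a spectral gap.
- Feynman–Kac estimates turn functional inequalities into exponential bounds, and some of these implications can be reversed [Wu00, CG08, GLWW09, GGW14]. These bounds need exponential moments, which β-heavy tailed variables may lack.

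To our knowledge, no characterization of the chains satisfying (1.1) or (1.3) was known.

### 1.4. Our contribution

We attach to a stationary chain a profile $\lambda_1(v)$, which measures how unlikely the chain is to remain in a set of probability $e^{-v}$. For a reversible chain and every Orlicz function, we prove that (1.1) holds for all noisy observations of the chain if and only if, for some $L$,
$$\psi(sx)\le\psi(x)+Ls\,\lambda_1\big(\psi(x)+\ln s\big),\qquad s\ge1,\ x\ge L.$$
Independent variables have $\lambda_1(v)=v$, which gives back (1.4). The condition is sufficient without reversibility. For regular $\Psi$, its version for some power of the kernel is also necessary without reversibility.

For an ergodic stationary reversible process sampled at integer times, this yields the following equivalences.

| (1.1) holds for | if and only if the process satisfies |
|---|---|
| $x^q$, $q\ge2$ | the Poincaré inequality |
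| $\Psi^{\mathtt{HT}}_\beta$, $\beta>1$ | the Latała–Oleszkiewicz inequality of exponent $1-1/\beta$ |
| $e^{x^\alpha}-1$, $0<\alpha\le1$ | the logarithmic Sobolev inequality |

Thus the β-heavy tailed scale matches the scale of inequalities introduced in [LO00] between Poincaré and log-Sobolev.

The proofs in [Tal89, CGL21, AK23] rest on symmetrization and on isoperimetry in product spaces. We use instead two contraction estimates for operators acting on functions of both time and state. The first controls the successive oscillations of the sum, and the second controls the clustering of large summands.

### 1.5. Outline

Section 2 defines the profile, gives examples and states the results. Section 3 contains the proofs. We make no attempt to optimize constants.

## 2. Motivating examples and main results

### 2.1. Observations and expansion profile

Let $(X_m)_{m\ge0}$ be a stationary Markov chain on a Polish space, with kernel $P$ and marginal law $\pi$. Let $(U_m)_{m\ge0}$ be i.i.d. uniform variables on $[0,1]$, independent of the chain. *Observations* are variables
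$$Y_m=f_m(X_m,U_m),$$
where the $f_m$ are measurable with values in a separable Banach space. The chain has *property* $(\mathrm T_\Psi)$ if (1.1) holds with one constant $K$ for all finite sequences of observations.

For $n\ge1$ and $v\ge0$, define the *expansion profile*
$$\lambda_n(v):=\inf_{A:\,\pi(A)>0}\Big\{\ln\frac1{\mathbb P(X_n\in A\mid X_0\in A)}+\big(v+\ln\pi(A)\big)_+\Big\}.\tag{2.1}$$
The second term is the cost of using the noise to thin $A$ down to probability $e^{-v}$. The following properties are immediate and will be used without comment.

(i) $\lambda_n$ is non-decreasing and 1-Lipschitz, and $0\le\lambda_n(v)\le v$.

(ii) If $0<\pi(A)\le e^{-v}$, then $\mathbb P(X_n\in A\mid X_0\in A)\le e^{-\lambda_n(v)}$.

Related small-set quantities govern mixing times and hypercontractivity [GMT06, HP18].

### 2.2. Motivating examples

*Independent variables.* If the state space is one point, the observations are arbitrary independent variables and $\lambda_n(v)=v$.

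*Chains with a spectral gap.* Write $\Pi f:=\int f\,\mathrm d\pi$, and suppose that
$$\|P-\Pi\|_{L_2(\pi)\to L_2(\pi)}\le1-\gamma,\qquad\gamma\in(0,1].\tag{2.2}$$
For $n=\lceil2/\gamma\rceil$ we get $\mathbb P(X_n\in A\mid X_0\in A)\le e^{-2}+\pi(A)$. Separating the cases $\pi(A)\le e^{-2}$ and $\pi(A)>e^{-2}$ gives
$$\lambda_n(3)\ge1.\tag{2.3}$$

*Chains with rejections.* Suppose that $\pi$ has no atoms and that the chain stays put with probability at least $\epsilon>0$ from every state. Then $\lambda_n\le n\ln(1/\epsilon)$. By Corollary 2.3 below, such a chain fails (1.1) for every $\Psi^{\mathtt{HT}}_\beta$. This includes the uniformly ergodic kernel $(I+\Pi)/2$, so fast mixing is not enough for β-heavy tails.

### 2.3. Characterization of the Talagrand inequality

For $L\ge1$ and $\lambda=\lambda_n$, consider the condition
$$\psi(sx)\le\psi(x)+Ls\,\lambda\big(\psi(x)+\ln s\big)\qquad\text{for all }s\ge1,\ x\ge L.\tag{2.4}$$

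**Theorem 2.1 (All Orlicz functions).** *Let $\Psi$ be an Orlicz function.*

*(a) If $\lambda_n$ satisfies (2.4), then all observations satisfy*
$$\|S^*\|_\Psi\le K\big(\mathbb ES^*+n\|Y^*\|_\Psi\big),\tag{2.5}$$
*where $K$ depends only on $\Psi$ and $L$.*

*(b) If the chain is reversible and (1.1) holds for all $\{0,1\}$-valued observations, then $\lambda_1$ satisfies (2.4) for some $L$.*

*Hence a reversible chain has $(\mathrm T_\Psi)$ if and only if $\lambda_1$ satisfies (2.4) for some $L$.*

Call $\Psi$ *regular* if, for large $x$, $\psi$ is $C^1$, the function $p(x):=x\psi'(x)$ is non-decreasing, and $p(x)/x$ is non-increasing.

**Theorem 2.2 (All stationary chains).** *Let $\Psi$ be regular. The chain has $(\mathrm T_\Psi)$ if and only if, for some $n\ge1$,*
$$\liminf_{x\to\infty}\frac{\lambda_n(\psi(x))}{p(x)}>0.\tag{2.6}$$

The following regular functions satisfy $p\asymp\psi^a$ at infinity. We call them *standard of index $a$*:

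- $x^q$ with $q>1$, of index $a=0$;
- $\Psi^{\mathtt{HT}}_\beta$ with $\beta>1$, of index $a=1-1/\beta$ (it is convex by [CGL21, Proposition 2.1]);
- any Orlicz function equal to $e^{x^\alpha}-1$ for large $x$, with $0<\alpha\le1$, of index $a=1$.

**Corollary 2.3 (The three classical scales).** *Let $\Psi$ be standard of index $a$.*

*(a) The chain has $(\mathrm T_\Psi)$ if and only if there are $n\ge1$, $c>0$ and $\delta_*\in(0,1)$ such that*
$$\mathbb P(X_n\in A\mid X_0\in A)\le\exp\Big(-c\Big(\ln\frac1{\pi(A)}\Big)^a\Big)\qquad\text{whenever }0<\pi(A)\le\delta_*.\tag{2.7}$$
*In that case (2.5) holds with $K=K(\Psi,c,\delta_*)$.*

*(b) For $a=1$, this is equivalent to the boundedness of some power of $P$ from $L_2(\pi)$ to $L_r(\pi)$ for some $r>2$.*

*(c) Under (2.2) alone, $\|S^*\|_q\le K_q(\mathbb ES^*+\gamma^{-1}\|Y^*\|_q)$ for every $q>1$. If moreover $Y^*\le b$, then, with an absolute constant $K$,*
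$$\mathbb P\big(S^*>Ku(\mathbb ES^*+b/\gamma)\big)\le Ke^{-u},\qquad u\ge1.$$

These results apply to suprema of empirical processes over countable classes: take $B=\ell_\infty^N$ and let $N\to\infty$.

### 2.4. Deviation inequalities and functional inequalities

We first extend [CGL21, Corollary 2.3], in Hilbert spaces, to Markov samples.

**Corollary 2.4 (A concentration inequality for β-heavy tailed observations).** *Let $\beta>1$ and $\Psi=\Psi^{\mathtt{HT}}_\beta$. Assume (2.2), and (2.7) with $a=1-1/\beta$. Let the $Y_m$ be centered observations in a Hilbert space, whose norms are bounded by $\mu_2$ in $L_2$ and by $\mu_\Psi$ in $L_\Psi$. Then, with $K=K(\beta,c,\delta_*)$, for all $\varepsilon>0$,*
$$\mathbb P(S^*>\varepsilon M)\le2\exp\left(-\left(\ln\Big(1+\frac{\varepsilon M}{K\big(\mu_2\sqrt{M/\gamma}+n\mu_\Psi\Psi^{-1}(M)\big)}\Big)\right)^\beta\right).$$

Now let $(X_t)_{t\ge0}$ be a stationary reversible Markov process with càdlàg paths in a Polish space. Denote by $(P_t)$ its semigroup and by
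$$\mathcal E(f):=\lim_{t\to0}\frac1{2t}\mathbb E\big(f(X_t)-f(X_0)\big)^2$$
its Dirichlet form. For $a\in[0,1]$, let $C_{\mathrm{LO}}(a)\in[0,\infty]$ be the best constant in the Latała–Oleszkiewicz inequality
$$\|f\|_2^2-\|f\|_r^2\le C(2-r)^a\mathcal E(f),\qquad r\in[1,2),\ f\in L_2(\pi).$$
This is the Poincaré inequality for $a=0$, and it is equivalent to the log-Sobolev inequality for $a=1$ [LO00]. Let $C_{\mathrm{dev}}(\Psi)\in[0,\infty]$ be the best constant in the analogue of (1.3),
$$\mathbb P\Big(\Big|\int_0^Tf(X_t)\,\mathrm dt\Big|>\varepsilon\sqrt{CT}\,\|f\|_\Psi\Big)\le2e^{-\psi(\varepsilon)},\tag{2.8}$$
required for all $T,\varepsilon>0$ and all centered real $f\in L_\Psi(\pi)$.

**Theorem 2.5 (Deviation inequalities are functional inequalities).** *Let $\Psi$ be standard of index $a$, with $q\ge2$ in the power case. There is $K=K(\Psi)$ such that, for every process as above,*
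$$K^{-1}C_{\mathrm{LO}}(a)\le C_{\mathrm{dev}}(\Psi)\le KC_{\mathrm{LO}}(a).$$
*If the process is ergodic, these constants are finite if and only if the chain $(X_m)_{m\in\mathbb N}$ has $(\mathrm T_\Psi)$.*

For powers, the upper bound is a continuous-time counterpart of [NRR20]. For $e^x-1$, the comparison is close to [Wu00, CG08, GLWW09]. The main novelty lies between these two cases.

As an example, take the Langevin diffusion on $\mathbb R^d$ with invariant density proportional to $\exp(-\sum_i|x_i|^\rho)$, where $1<\rho\le2$. By [LO00], $C_{\mathrm{LO}}(a)$ is finite exactly when $a\le2-2/\rho$, and it is then bounded independently of $d$. So the β-heavy tailed deviation inequality holds if and only if
$$\rho\ge\frac{2\beta}{\beta+1},$$
and then with a dimension-free constant. On the log-normal scale the threshold is $\rho=4/3$.

## 3. Proofs

We write $Q:=\psi^{-1}$ and $\langle\cdot,\cdot\rangle$ for the scalar product of $L_2(\pi)$. The constant $K$ may change from line to line. It depends only on the parameters allowed in the statement being proved.

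### 3.1. Proof of Theorem 2.1(a)

Throughout this subsection, $\lambda:=\lambda_n$.

#### 3.1.1. Preliminary results

We begin by rewriting (2.4) in terms of $Q$.

**Lemma 3.1.** *Assume (2.4). There are $v_0\ge1$, $\lambda_0\in(0,1]$ and $K$, depending only on $\Psi$ and $L$, such that $\lambda(v_0)\ge\lambda_0$ and, for $v\ge v_0$ and $d\ge1$,*
$$Q(v)\le K\frac{\lambda(v+\frac12\ln d)}{d}\,Q(v+d),\tag{3.1}$$
$$Q(v)\le K\frac{\lambda(v+\frac12\ln d)\,\lambda(v+d)}{d^2}\,Q(v+d).\tag{3.2}$$

*Proof.* Let $x_0:=\max(L,\Psi^{-1}(1))$ and $v_0:=\psi(x_0)+1$. By convexity, $\psi(2x_0)-\psi(x_0)\ge\ln(3/2)>2/5$. So (2.4) with $s=2$ gives $\lambda(v_0)\ge\lambda_0:=1/(5L)$.

Put $s:=d/(5L\lambda(v+\ln d))$, so that $s\le d$. Then $sQ(v)\le Q(v+d)$: this is trivial if $s<1$, and it follows from (2.4) at $x=Q(v)$ otherwise. Thus
$$Q(v)\le5L\frac{\lambda(v+\ln d)}d\,Q(v+d).\tag{3.3}$$

For $d\le4$, both claims follow from $\lambda(v)\ge\lambda_0$. Let $d>4$ and $r:=\sqrt d$, so that $\ln d\le r\le d/2$. If $\lambda(v)\ge r$, then $\lambda(v+\ln d)\le2\lambda(v)$ and (3.3) gives (3.1). Otherwise $\lambda(v+r+\ln d)\le3r$, and (3.1) follows by applying (3.3) to the pairs $(v,r)$ and $(v+r,d/2)$. For (3.2), apply (3.1) to $(v,d/2)$ and then (3.3) to $(v+d/2,d/2)$. □

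The next lemma is a form of Cheeger's inequality, with its classical proof (compare [LS88]).

**Lemma 3.2.** *Let $X,X'$ both have law $\pi$, and let $\epsilon\in[0,1]$. Suppose that $\mathbb P(X\in A,X'\in A)\le\epsilon\pi(A)$ for all measurable subsets $A$ of a set $D$. Then every $f\ge0$ vanishing outside $D$ satisfies*
$$\mathbb E[f(X)f(X')]\le\sqrt{1-(1-\epsilon)^2}\,\|f\|_2^2\le\sqrt{2\epsilon}\,\|f\|_2^2.$$

*Proof.* Let $\|f\|_2=1$ and call $r$ the left-hand side. Integrating the hypothesis over the sets $\{f^2>t\}$ gives $\mathbb E|f(X)^2-f(X')^2|\ge2(1-\epsilon)$. By Cauchy–Schwarz, the same expectation is at most $\sqrt{(2-2r)(2+2r)}$. □

**Lemma 3.3.** *Assume $\lambda(v_0)\ge\lambda_0>0$. There are an integer $N\ge1$ and $K$, depending only on $v_0$ and $\lambda_0$, such that $R:=P^{nN}$ and its adjoint both satisfy, for $f\ge0$ and $v\ge0$,*
$$\|Rf\|_2\le\tfrac14\|f\|_2+K\|f\|_1,\tag{3.4}$$
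$$\|Rf\|_2\le9e^{-\lambda(v)/8}\qquad\text{if }\|f\|_2\le1\text{ and }\|f\|_1\le e^{-v/2}.\tag{3.5}$$

*Proof.* Let $T$ be $P^n$ or its adjoint. For $F\ge0$, the function $(F-e^{v_0}\|F\|_1)_+$ is supported on a set of measure at most $e^{-v_0}$. Lemma 3.2 therefore gives $\eta=\eta(\lambda_0)>0$ such that
$$\langle F,TF\rangle\le(1-\eta)\|F\|_2^2+2e^{v_0}\|F\|_1^2.$$
Take $F:=\sum_{0\le j<N}T^jf$. Since $F-TF\le f$ and $\|F\|_1=N\|f\|_1\le\|F\|_2$, we obtain
$$\eta\|F\|_2\le\|f\|_2+2e^{v_0}N\|f\|_1.$$
By positivity, $\|F\|_2^2\ge\sum_{j<N}\|T^jf\|_2^2\ge N\|T^Nf\|_2^2$. This proves (3.4) with $N:=\lceil16/\eta^2\rceil$.

For (3.5) it suffices to bound $\langle g,Tf\rangle$ for $g\ge0$ with $\|g\|_2\le1$. Let $w:=v-\lambda(v)/2$, so that $\lambda(w)\ge\lambda(v)/2$, and let $\theta:=\sqrt2e^{w/2}$. Put $f':=f\mathbf 1_{f>\theta}$ and $g':=g\mathbf 1_{g>\theta}$. The support of $f'+g'$ has measure at most $e^{-w}$. By Lemma 3.2,
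$$\langle g',Tf'\rangle\le\langle f'+g',T(f'+g')\rangle\le4\sqrt2\,e^{-\lambda(v)/4}.$$
Moreover $\langle g-g',Tf'\rangle\le\theta\|f\|_1\le\sqrt2e^{-\lambda(v)/4}$, and $\langle g,T(f-f')\rangle\le(\theta\|f\|_1)^{1/2}$. Adding the three bounds gives (3.5). □

▷ **Blocks.** Let $\ell:=nN$ and $Z_j:=(X_m,U_m)_{(j-1)\ell<m\le j\ell}$. The blocks $(Z_j)_{j\ge1}$ form a Markov chain.

**Lemma 3.4.** *Assume $\lambda(v_0)\ge\lambda_0>0$. There is $K_0=K_0(v_0,\lambda_0)\ge4$ with the following properties. Let $i\le j$, and let $F,G\ge0$ be functions of $Z_i$ and $Z_j$ respectively. Then*
$$\mathbb E[FG]\le K_0\,\mathbb EF\,\mathbb EG+K_02^{-(j-i)}\|F\|_2\|G\|_2.\tag{3.6}$$
*If $j-i\ge3$, $\mathbb P(F\ne0)\le e^{-v}$ and $\mathbb P(G\ne0)\le e^{-w}$ with $v,w\ge0$, then*
$$\mathbb E[FG]\le K_0\,\mathbb EF\,\mathbb EG+K_02^{-(j-i)}e^{-(\lambda(v)+\lambda(w))/8}\|F\|_2\|G\|_2.\tag{3.7}$$

*Proof.* For $j-i\le2$, use Cauchy–Schwarz. Otherwise write $j-i-1=k+k'$ with integers $k,k'\ge\max(1,(j-i-2)/2)$. Define $f(X_{i\ell}):=\mathbb E[F\mid X_{i\ell}]$ and $g(X_{(j-1)\ell}):=\mathbb E[G\mid X_{(j-1)\ell}]$. The Markov property and iteration of (3.4) give
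$$\mathbb E[FG]=\langle(R^*)^kf,R^{k'}g\rangle\le\big(4^{1-k}\|R^*f\|_2+2K\,\mathbb EF\big)\big(4^{1-k'}\|Rg\|_2+2K\,\mathbb EG\big).$$
Since $\mathbb EF\le\|R^*f\|_2$ and $\mathbb EG\le\|Rg\|_2$, this is at most
$$K\,\mathbb EF\,\mathbb EG+K2^{-(j-i)}\|R^*f\|_2\|Rg\|_2.$$
Now (3.6) follows from $\|R^*f\|_2\le\|F\|_2$ and $\|Rg\|_2\le\|G\|_2$. For (3.7), use (3.5) with $\|f\|_1\le e^{-v/2}\|F\|_2$ and $\|g\|_1\le e^{-w/2}\|G\|_2$. □

From here to the end of Proposition 3.8, $(Z_m)_{m\in[M]}$ is any Markov chain satisfying (3.6) and (3.7), and $Y_m$ is a $B$-valued function of $Z_m$.

A *weight* is a sequence $a=(a_m)_{m\in[M]}$ in which $a_m\ge0$ is a square integrable function of $Z_m$. Set
$$|a|_1:=\sum_m\mathbb Ea_m,\qquad|a|_2:=\Big(\sum_m\mathbb Ea_m^2\Big)^{1/2},\qquad|a|:=|a|_1+|a|_2.$$
Summing (3.6) gives
$$\mathbb E\Big(\sum_ma_m\Big)^2\le2K_0|a|_1^2+4K_0|a|_2^2\le4K_0|a|^2.\tag{3.8}$$
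Let $A_m\in\sigma(Z_m)$ and $\mu:=\sum_m\mathbb P(A_m)$. By Cauchy–Schwarz and (3.8), $\mu^2\le\mathbb P(\bigcup_mA_m)(2K_0\mu^2+4K_0\mu)$. Hence
$$\mathbb P\Big(\bigcup_mA_m\Big)\le\frac1{4K_0}\quad\Longrightarrow\quad\sum_m\mathbb P(A_m)\le8K_0\,\mathbb P\Big(\bigcup_mA_m\Big).\tag{3.9}$$

We also need an elementary bound for triangular recursions.

**Lemma 3.5.** *Let $\epsilon,D>0$. Suppose that numbers $x_j^k\ge0$, $j\in[J]$, $k\ge1$, satisfy $x_j^{k+1}\le\epsilon x_j^k+D\sum_{i<j}x_i^k$. Then*
$$\sum_jx_j^k\le(1+D/\epsilon)^J(2\epsilon)^{k-1}\sum_jx_j^1.$$

*Proof.* The sum $\sum_j(1+D/\epsilon)^{-j}x_j^k$ is multiplied by at most $2\epsilon$ at each step. □

#### 3.1.2. Bounded summands

For an interval of integers $I$, let $\Delta_I:=\max_{i,j\in I}\|S_j-S_i\|_B$.

**Proposition 3.6.** *There are $\delta_0>0$ and $K$, depending only on $K_0$, such that the following holds. If $Y^*\le1$ and $\mathbb P(\Delta_{[M]}>1)\le\delta_0$, then*
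$$\mathbb P\Big(S^*>\frac{Kd}{1+\lambda(\frac12\ln d)}\Big)\le Ke^{-d},\qquad d\ge1.$$

*Proof.* ▷ **A transfer operator.** Fix an integer $h\ge3$. Let $\tau_0:=0$, and let $\tau_{k+1}$ be the first $j\in(\tau_k,M]$ with $\|S_j-S_{\tau_k}\|_B>h$, or $\infty$ if there is none. Then
$$S^*\le k(h+1)\quad\text{on }\{\tau_k=\infty\}.\tag{3.10}$$
Let $E_{ij}$ be the event that $j$ is the first index after $i$ with $\|S_j-S_i\|_B>h$. It depends only on $Z_{i+1},\dots,Z_j$, and it is empty unless $j>i+h$. For a weight $a$ and $k\ge1$, define
$$(\mathcal Ka)_j:=\sum_{i<j}\mathbb E[a_i\mathbf 1_{E_{ij}}\mid Z_j],\qquad a^k_m:=\mathbb P(\tau_k=m\mid Z_m).$$
The past and the future are independent given $Z_i$, so $a^{k+1}=\mathcal Ka^k$. Also $|a^k|_1=\mathbb P(\tau_k<\infty)$ and $|a^1|\le2$.

Let $I$ be an interval with $\mathbb P(\Delta_I>h)\le\delta$. Let $a$ vanish outside $I$, and let $a'$ be the restriction of $\mathcal Ka$ to $I$. For fixed $i$ the events $E_{ij}$ are disjoint, so (3.8) gives
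$$|a'|_1\le\mathbb E\Big[\mathbf 1_{\Delta_I>h}\sum_ia_i\Big]\le2\sqrt{K_0\delta}\,|a|.$$
We bound $|a'|_2$ by duality. Let $b$ be a weight with $|b|_2\le1$, let $\theta\ge1$, and set $b'_j:=b_j\mathbf 1_{b_j>\theta}$. Then $|b'|_1\le1/\theta$ and $\mathbb P(b'_j\ne0)\le\theta^{-2}$. By (3.7),
$$\sum_j\mathbb E[a'_jb_j]\le\theta|a'|_1+\sum_{j>i+h}\mathbb E[a_ib'_j]\le\theta|a'|_1+\frac{K_0}\theta|a|_1+K_02^{-h}e^{-\lambda(2\ln\theta)/8}|a|_2.$$
Altogether,
$$|a'|\le\Big(4\theta\sqrt{K_0\delta}+\frac{K_0}\theta+K_02^{-h}e^{-\lambda(2\ln\theta)/8}\Big)|a|.\tag{3.11}$$

▷ **Exponential decay.** Take $I=[M]$, $\theta=6K_0$, and $h=h_0$ with $K_02^{-h_0}\le1/6$. Choose $\delta_0$ so that $4\theta\sqrt{K_0\delta_0}\le1/6$. The factor in (3.11) is then at most $1/2$, whence
$$\mathbb P(\tau_k<\infty)\le2^{2-k}.\tag{3.12}$$
Put $w:=\frac12\ln d$. With (3.10), this proves the proposition when $\lambda(w)\le32\ln(8K_0)$.

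▷ **Faster decay.** Assume now that $\lambda(w)>32\ln(8K_0)$. Cut $[M]$, from left to right, into maximal intervals $I_1,\dots,I_J$ such that $\mathbb P(\Delta_{I_j}>2h_0)\le e^{-w}$. This is possible because $\Delta_I=0$ for a singleton.

An interval with $\Delta_I>2h_0$ contains one of the times $\tau_k$, $k\ge1$, of the previous step. By (3.12), the expected number of these times is at most 4. For $j<J$, the interval $I_j$ extended by one point to the right contains such a time with probability greater than $e^{-w}$. Each point lies in at most two extended intervals. Hence $J\le1+8e^w\le9\sqrt d$.

Now redefine $\tau_k$ and $a^k$ with $h=2h_0$, and let $x_j^k:=|a^k\mathbf 1_{I_j}|$. Apply (3.11) on $I_j$ with $\delta=e^{-w}$ and $\theta=e^{w/2-\lambda(w)/4}$. Here $\theta\ge e^{\lambda(w)/4}$ and $\lambda(2\ln\theta)\ge\lambda(w)/2$, so the factor is at most
$$\epsilon:=4K_0e^{-\lambda(w)/16}.$$
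On $[M]$ with $\delta=\theta=1$, the factor is at most $D:=4K_0$. So Lemma 3.5 applies. As $D/\epsilon\le\sqrt d$ and $2\epsilon\le e^{-\lambda(w)/32}$, it gives
$$\mathbb P(\tau_k<\infty)\le2J(1+\sqrt d)^Je^{-(k-1)\lambda(w)/32}\le e^{18d-(k-1)\lambda(w)/32}.$$
Take $k:=1+\lceil608d/\lambda(w)\rceil\le610d/\lambda(w)$ and use (3.10). □

#### 3.1.3. Large summands

The next estimate bounds a weighted count of large values. Its right-hand side keeps the probability that a large value occurs at all, which is what heavy tails require. The series expansion in the proof follows the idea of Khas'minskii's lemma [Kha59].

**Proposition 3.7.** *Let $V_m\ge0$ be functions of $Z_m$ with $\sum_m\mathbb E[e^{V_m}\mathbf 1_{V_m>0}]\le1$. There is $K=K(K_0)$ such that, for $0\le v<u$ and $d\ge\max(1,\lambda(u)/2)$,*
$$\mathbb P\Big(\sum_m\lambda\big(V_m+\tfrac12\ln d\big)\mathbf 1_{v<V_m\le u}>Kd\Big)\le e^{-2d}\sum_m\mathbb P(V_m>v).\tag{3.13}$$

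*Proof.* At the cost of tripling $K$, we restrict all indices to one residue class modulo 3.

▷ **Shifting the levels.** Let $w:=\frac12\ln d$. Put $V'_m:=V_m+w$ if $\mathbb E[e^{V_m}\mathbf 1_{V_m>0}]\le e^{-w}$, and $V'_m:=V_m$ otherwise. The second case occurs for at most $\sqrt d$ indices. So the sum in (3.13) is at most $H+d$, where
$$H:=\sum_m\lambda(V'_m)\mathbf 1_{v<V_m\le u}.$$
The numbers $\mu_m:=\mathbb E[e^{V'_m}\mathbf 1_{V_m>0}]$ are at most 1, and their sum is at most $\sqrt d$. We can therefore cut $[M]$ into $J\le2\sqrt d$ intervals $I_1,\dots,I_J$, on each of which they sum to at most 2.

▷ **A bilinear bound.** For $\kappa\in(0,1/8]$, let $h_m:=(e^{\kappa\lambda(V'_m)}-1)\mathbf 1_{v<V_m\le u}$. Then $\mathbb Eh_m\le\kappa\mu_m$. For an integer $l\ge0$, let
$$A_{m,l}:=\{V_m>0,\ l\le\lambda(V'_m)<l+1\}.$$
If this event is not empty, let $v_l$ be the least solution of $\lambda(v_l)=l$. By Markov's inequality, $\mathbb P(A_{m,l})\le e^{-v_l}$.

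Let $a,b$ be weights, each supported on one of the intervals. Split $\sqrt{h_i}a_i$ and $\sqrt{h_j}b_j$ along the events $A_{i,l}$ and $A_{j,l'}$. Applying (3.7) to each pair and summing, we get
$$\sum_{i<j}\mathbb E\big[\sqrt{h_i}a_i\sqrt{h_j}b_j\big]\le K_0(2\kappa+\sigma_\kappa^2)|a|_2|b|_2,\qquad\sigma_\kappa:=\sum_{l\ge0}\big(e^{\kappa(l+1)}-1\big)^{1/2}e^{-l/8}.\tag{3.14}$$
As $\sigma_\kappa\to0$ when $\kappa\to0$, we can fix $\kappa=\kappa(K_0)$ with $K_0(2\kappa+\sigma_\kappa^2)\le1/4$.

▷ **Expansion.** Define weights by $a^1_j:=\sqrt{h_j}$ and $a_j^{k+1}:=\sqrt{h_j}\sum_{i<j}\mathbb E[\sqrt{h_i}a_i^k\mid Z_j]$. By the Markov property and induction,
$$\sqrt{h_j}\,a_j^k=\mathbb E\Big[\sum_{m_1<\dots<m_k=j}h_{m_1}\cdots h_{m_k}\Bigm|Z_j\Big].$$
By (3.14) and duality, Lemma 3.5 applies to $x_j^k:=|a^k\mathbf 1_{I_j}|_2$ with $\epsilon=D=1/4$. It gives $|a^k|_2\le J2^J2^{1-k}|h|_1^{1/2}$. Since $e^{\kappa H}=\prod_m(1+h_m)$,
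$$\mathbb Ee^{\kappa H}-1\le|h|_1^{1/2}\sum_{k\ge1}|a^k|_2\le2J2^J|h|_1\le e^{4d}|h|_1.$$
Finally $h_m\le e^{\lambda(u)+w}\mathbf 1_{V_m>v}\le e^{3d}\mathbf 1_{V_m>v}$. Therefore
$$\mathbb P(\kappa H>10d)\le\frac{e^{7d}}{e^{10d}-1}\sum_m\mathbb P(V_m>v)\le e^{-2d}\sum_m\mathbb P(V_m>v).\qquad\square$$

#### 3.1.4. Completion of the proof

**Proposition 3.8.** *If (2.4), (3.6) and (3.7) hold, then (1.1) holds for all functions $Y_m$ of $Z_m$, with $K=K(\Psi,L,K_0)$.*

*Proof.* ▷ **Rescaling and truncation.** Take $v_0,\lambda_0$ from Lemma 3.1 and let $t:=Q(v_0)$, so that $\Psi(t)\ge1$. By homogeneity we may assume that $\mathbb ES^*+\|Y^*\|_\Psi=\eta$, where $\eta$ is a constant with $16K_0\eta\le1$ and $\eta(1+2/t)\le\delta_0$. Then
$$\mathbb P(Y^*>t)\le\mathbb E\Psi(Y^*)\le\eta,\qquad\mathbb P(2S^*>t)\le2\eta/t.$$
Let $\bar S^*$ be the analogue of $S^*$ for the variables $Y_m\mathbf 1_{\|Y_m\|_B\le t}$. They agree with the $Y_m$ on $\{Y^*\le t\}$, so Proposition 3.6 applies to them after division by $t$.

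Let $V_m:=\psi(\|Y_m\|_B)\mathbf 1_{\|Y_m\|_B>t}$, which is either 0 or greater than $v_0$. We have
$$S^*\le\bar S^*+W,\qquad W:=\sum_mQ(V_m).$$
Apply (3.9) to the events $\{\|Y_m\|_B>y\}$, $y\ge t$, and integrate in $y$. This gives
$$\sum_m\mathbb E[e^{V_m}\mathbf 1_{V_m>0}]\le8K_0\,\mathbb E[e^{\psi(Y^*)}\mathbf 1_{Y^*>t}]\le16K_0\eta\le1.\tag{3.15}$$
In the rest of the proof, $u$ runs over the integers with $u\ge2v_0$.

▷ **Truncated part.** By (3.1) for the pair $(v_0,u/2)$, we have $u/(1+\lambda(\frac12\ln(2u)))\le KQ(u)$. Proposition 3.6 with $d=2u$ gives
$$\mathbb P(\bar S^*>KQ(u))\le Ke^{-2u}.\tag{3.16}$$

▷ **Large part.** Let $d_k:=2^k\max(1,\lambda(u)/2)$ for $k\ge0$. Let $\Omega_u$ be the event that $\max_mV_m\le u$ and, with the constant of Proposition 3.7,
$$\sum_m\lambda\big(V_m+\tfrac12\ln d_k\big)\mathbf 1_{V_m>(u-d_k)_+}\le Kd_k\qquad\text{for all }k\ge0.\tag{3.17}$$
Since $d_{k+1}-d_k\ge1$, that proposition gives
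$$\mathbb P(\Omega_u^c)\le\sum_m\Big(\mathbb P(V_m>u)+\sum_ke^{-2d_k}\mathbb P\big(V_m>(u-d_k)_+\big)\Big)\le3\sum_m\mathbb E\big[e^{-2(u-V_m)_+}\mathbf 1_{V_m>0}\big].$$
For every real $V$ we have $\sum_ue^{u-2(u-V)_+}\le3e^V$. Hence (3.15) yields
$$\sum_ue^u\,\mathbb P(\Omega_u^c)\le9.\tag{3.18}$$

We claim that $W\le KQ(u)$ on $\Omega_u$. If $V_m>(u-d_0)_+$, then $\lambda(V_m)\ge\max(\lambda_0,\lambda(u)-d_0)\ge\lambda_0d_0$. By (3.17) there are at most $K$ such indices, and each contributes at most $Q(u)$ to $W$.

Next let $k\ge1$ and $(u-d_k)_+<V_m\le u-d_{k-1}$. By (3.2) for the pair $(V_m,d_{k-1})$,
$$Q(V_m)\le K\frac{\lambda(V_m+\frac12\ln d_k)\,\lambda(u)}{d_k^2}\,Q(u).$$
By (3.17), these indices contribute at most $K\lambda(u)Q(u)/d_k\le K2^{-k}Q(u)$. Summing over $k$ proves the claim.

▷ **Orlicz norm bound.** The claim, (3.16) and (3.18) give $\sum_ue^u\,\mathbb P(\psi(S^*/K)>u)\le K$. Hence $\mathbb E\Psi(S^*/K)$ is bounded by a constant. By convexity, so is $\|S^*\|_\Psi$. □

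To prove Theorem 2.1(a), let $\tilde Y_j$ be the sum of the observations in the $j$-th block, with $Y_m:=0$ for $m>M$. With obvious notation,
$$\tilde S^*\le S^*\le\tilde S^*+\ell Y^*,\qquad\tilde Y^*\le\ell Y^*.\tag{3.19}$$
By Lemmas 3.1 and 3.4, Proposition 3.8 applies to $(\tilde Y_j)$. Since $\ell=nN$ and $N$ depends only on $\Psi$ and $L$, (2.5) follows. □

### 3.2. Proofs of Theorem 2.1(b) and Theorem 2.2

#### 3.2.1. Test variables

Suppose that (1.1) holds with a constant $K_1\ge1$ for $\{0,1\}$-valued observations.

**Lemma 3.9.** *Let $x>0$ and $0<\rho\le e^{-\psi(x)}$. Let $Y_1,\dots,Y_k$ be $\{0,1\}$-valued observations with $\mathbb P(Y^*=1)\le\rho$ and $\mathbb ES_k\le\rho e^{\psi(x)}/x$. Then*
$$\mathbb E\Psi\Big(\frac{xS_k}{2K_1}\Big)\le2\rho e^{\psi(x)}.$$

*Proof.* Repeat the same functions on $J:=\lfloor e^{-\psi(x)}/\rho\rfloor$ consecutive time intervals of length $k$. The maximum of the resulting observations has $\Psi$-norm at most $1/x$, and their sum has mean at most $1/x$. So the sum has $\Psi$-norm at most $2K_1/x$. Superadditivity of $\Psi$ and stationarity give $J\,\mathbb E\Psi(xS_k/(2K_1))\le1$. Finally $J\ge e^{-\psi(x)}/(2\rho)$. □

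Write $\hat X_m:=(X_m,U_m)$. Given $w\ge0$ and $A$ with $\pi(A)>0$, set
$$\hat A:=A\times[0,e^{-(w+\ln\pi(A))_+}],\qquad\delta:=\mathbb P(\hat X_0\in\hat A),\qquad r:=\mathbb P(\hat X_n\in\hat A\mid\hat X_0\in\hat A).$$
By (2.1), $\delta\le e^{-w}$ and $\sup_Ar=e^{-\lambda_n(w)}$.

#### 3.2.2. Proof of Theorem 2.1(b)

Take $n=1$ and $Y_m:=\mathbf 1_{\hat A}(\hat X_m)$ for $m\in[k]$, with $k$ odd. The kernel $\hat P$ of $(\hat X_m)$ is reversible, so $H:=\mathbf 1_{\hat A}\hat P\mathbf 1_{\hat A}$ is self-adjoint. Jensen's inequality for its spectral measure gives the easy case of the Mulholland–Smith inequality [MS59]:
$$\mathbb P(S_k=k)=\langle\mathbf 1_{\hat A},H^{k-1}\mathbf 1_{\hat A}\rangle\ge\delta r^{k-1}.\tag{3.20}$$

▷ **The profile is not identically zero.** Suppose that it is, and fix an odd $k>6K_1$. For every $w$ we can choose $A$ with $r\ge1-1/k$. Then $\mathbb P(S_k=k)\ge\delta/e$. Counting entrances into $\hat A$ gives
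$$\mathbb P(Y^*=1)\le\delta+(k-1)\delta(1-r)\le2\delta.$$
With $y:=\Psi^{-1}(1/\delta)$, convexity yields $\|S_k\|_\Psi\ge k/(ey)$ and $\|Y^*\|_\Psi\le2/y$. So (1.1) implies $k/e\le K_1(k\delta y+2)$. As $w\to\infty$, $\delta y=y/\Psi(y)\to0$. We get $k\le2eK_1$, a contradiction.

▷ **The condition.** There is thus $\lambda_0>0$ such that $\lambda_1(\psi(x))\ge\lambda_0$ and $\Psi(x)\ge x$ for all large $x$. For such $x$ and for $s\ge1$, choose an odd $k\in[2K_1s,4K_1s]$ and let $w:=\psi(x)+\ln k$. Lemma 3.9 with $\rho=k\delta$ and (3.20) give
$$r^{k-1}\Psi(sx)\le2ke^{\psi(x)}.$$
Taking the supremum over $A$, we obtain
$$\psi(sx)\le\psi(x)+\ln(3k)+k\lambda_1(w)\le\psi(x)+Ks\big(1+\lambda_1(\psi(x)+\ln s)\big).$$
Since $\lambda_1(\psi(x)+\ln s)\ge\lambda_0$, this is (2.4). □

#### 3.2.3. Proof of Theorem 2.2

Since $\Psi$ is superlinear and regular, for large $x$ we have $p(x)\ge1$ and
$$p(x)\ln s\le\psi(sx)-\psi(x)\le(s-1)p(x),\qquad s\ge1.\tag{3.21}$$
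So (2.6) implies (2.4), and sufficiency follows from Theorem 2.1(a).

For necessity, fix $n\ge32e^4K_1$. We show that $\lambda_n(\psi(x))\ge p(x)/2$ for all large $x$. Let $w:=\psi(x)$ and $y:=x/8$, and suppose that some $A$ has $r\ge e^{-p(x)/2}$.

By regularity, $\psi(x)-\psi(x/2)\ge p(x)/2$ and $\psi(x/2)-\psi(y)\ge\ln4$. Hence $\rho:=4\delta/r\le e^{-\psi(y)}$. For $j\in[n]$, define
$$g_j:=\mathbb P(\hat X_0\in\hat A\mid\hat X_j),\qquad Y_j:=\mathbf 1_{g_j\ge r/4}.$$
By the Markov property, $g_j=\mathbb P(\hat X_0\in\hat A\mid\hat X_j,\dots,\hat X_n)$. This is a reverse martingale with mean $\delta$, so Doob's inequality gives $\mathbb P(Y^*=1)\le\rho$. For large $x$ we also have $\mathbb ES_n\le n\rho\le\rho e^{\psi(y)}/y$.

The event $G:=\{\hat X_0\in\hat A,\hat X_n\in\hat A\}$ has probability $r\delta$, and
$$\mathbb P(G,\,Y_j=0)=\mathbb E\big[g_j\mathbf 1_{g_j<r/4}\mathbf 1_{\hat A}(\hat X_n)\big]\le r\delta/4.$$
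Markov's inequality conditionally on $G$ gives $\mathbb P(S_n\ge n/2)\ge r\delta/2$. Since $ny/(4K_1)\ge e^4x$, Lemma 3.9 at the point $y$ yields
$$\Psi(e^4x)\le16r^{-2}e^{\psi(y)}\le16e^{w+p(x)}.$$
Thus $\psi(e^4x)\le w+p(x)+\ln17$, whereas (3.21) gives $\psi(e^4x)\ge w+4p(x)$. This is impossible, because $3p(x)\ge3>\ln17$. □

### 3.3. Proofs of Corollaries 2.3 and 2.4

▷ **Corollary 2.3(a).** Condition (2.6) says that $\liminf_{v\to\infty}\lambda_n(v)/v^a>0$, and this implies (2.7). Conversely, assume (2.7). Separating the cases $\pi(A)\le e^{-v/2}$ and $\pi(A)>e^{-v/2}$ in (2.1) gives
$$\lambda_n(v)\ge\min\big(c(v/2)^a,\,v/2\big),\qquad v\ge2\ln(1/\delta_*).$$
By (3.21), condition (2.4) holds with $L=L(\Psi,c,\delta_*)$.

▷ **Corollary 2.3(b).** If $P^n$ is bounded from $L_2$ to $L_r$, Hölder's inequality gives $\langle\mathbf 1_A,P^n\mathbf 1_A\rangle\le K\pi(A)^{3/2-1/r}$. For $r>2$ this implies (2.7) with $a=1$.

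Conversely, (2.7) with $a=1$ and (3.5) for $R^*$ give, by duality, $\|\mathbf 1_ARf\|_2\le K\pi(A)^{c'}\|f\|_2$ for all $A$ and some $c'\in(0,1/2)$. Taking $A=\{|Rf|>t\}$ shows that $R$ maps $L_2$ into weak $L_{2/(1-2c')}$, hence into some $L_r$ with $r>2$.

▷ **Corollary 2.3(c).** By (2.3), condition (2.4) holds for $\Psi(x)=x^q$ with $n=\lceil2/\gamma\rceil$ and $L=L(q)$. This gives the moment bound. Lemma 3.4 holds with absolute constants, again by (2.3). For the tail bound, apply Proposition 3.6 to the block sums divided by $\ell b+2\mathbb ES^*/\delta_0$, and use (3.19). □

The next estimate is a standard martingale approximation.

**Lemma 3.10.** *Let $(Z_m)$ be a Markov chain and let $Y_m$ be Hilbert space valued functions of $Z_m$. Suppose that $\|\mathbb E[Y_j\mid Z_i]\|_{L_2}\le\mu e^{-\gamma(j-i)}$ for $i\le j$, where $\gamma\in(0,1]$. Then $\mathbb ES^*\le7\mu\sqrt{M/\gamma}$.*

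*Proof.* Expanding the square gives $\mathbb E\|S_M\|_B^2\le4\mu^2M/\gamma$. Let $G_k:=\mathbb E[S_M-S_k\mid Z_k]$, so that $\|G_k\|_{L_2}\le\mu/\gamma$. The sequence $S_k+G_k$ is a martingale ending at $S_M$. By Doob's inequality, its maximal norm is at most $4\mu\sqrt{M/\gamma}$ in $L_2$.

Let $h:=\lceil1/\gamma\rceil$. The maximum of $\|G_k\|_B$ over the multiples of $h$ in $[M]$ is at most $\mu\sqrt{M/\gamma}$ in $L_2$. The maximum of $\sum\|Y_m\|_B$ over the consecutive blocks of length $h$ is at most $\mu\sqrt{Mh}$ in $L_2$. Adding the three bounds finishes the proof. □

▷ **Corollary 2.4.** By (2.2), applied coordinatewise, Lemma 3.10 holds with $Z_m=(X_m,U_m)$ and $\mu=\mu_2$. The maximal inequality [CGL21, Theorem 2.2], which needs no independence, states that $\|Y^*\|_\Psi\le K(\beta)\Psi^{-1}(M)\mu_\Psi$. Insert both bounds in (2.5) and use (1.2). □

### 3.4. Proof of Theorem 2.5

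Let $C_{\mathrm{FK}}$ be the best constant in the Faber–Krahn inequality
$$\Big(\ln\frac1{\pi(f\ne0)}\Big)^a\|f\|_2^2\le C\,\mathcal E(f),\qquad f\ge0,\quad0<\pi(f\ne0)\le\tfrac12.\tag{3.22}$$
A linear change of time multiplies $C_{\mathrm{FK}}$, $C_{\mathrm{LO}}$ and $C_{\mathrm{dev}}$ by the same factor. To compare them, we may thus assume that one inequality holds with constant 1. We will use the spectral bound
$$\langle f,P_tf\rangle\ge e^{-t\mathcal E(f)}\qquad\text{for }\|f\|_2=1,\tag{3.23}$$
and the fact that $t\mapsto\mathbb P(X_0\in A,X_t\in A)$ is non-increasing.

▷ **$C_{\mathrm{FK}}$ and $C_{\mathrm{LO}}$ are comparable.** Equivalences of this kind are known [Wan05, BCR06]. We include the argument to control the constants.

Let $\pi(f\ne0)=e^{-v}\le1/2$ and $2-r=(\ln2)/v$. Hölder's inequality gives $\|f\|_r^2\le2^{-1/2}\|f\|_2^2$. Hence $C_{\mathrm{FK}}\le4C_{\mathrm{LO}}$.

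Conversely, assume (3.22) with $C=1$. Applying it to the positive and negative parts of $f$ minus a median gives
$$\operatorname{Var}_\pi f\le2\mathcal E(f).\tag{3.24}$$
Let $g:=f-\Pi f$, normalized by $\|g\|_2=1$. As in [BCLS95], apply (3.22) to $g_k:=\min((|g|-2^k)_+,2^k)$ for $k\ge1$. These functions satisfy $\pi(g_k\ne0)\le4^{-k}$ and $\sum_k\mathcal E(g_k)\le\mathcal E(f)$. Therefore $\sum_kk^a4^k\pi(|g|\ge2^{k+1})\le\mathcal E(f)$, and with (3.24),
$$\int g^2(\ln_+|g|)^a\,\mathrm d\pi\le K(1+\mathcal E(f))\le K\mathcal E(f).$$
By [Wan05, Proposition 2.1], $\|f\|_r^2\ge(\Pi f)^2+(r-1)\|g\|_r^2$ for $r\in[1,2]$. Consequently,
$$\|f\|_2^2-\|f\|_r^2\le(2-r)+2(1-\|g\|_r^r)\le(2-r)+2\int g^2\min\big(1,(2-r)\ln_+|g|\big)\,\mathrm d\pi.$$
Since $\min(1,z)\le z^a$, this is at most $K(2-r)^a\mathcal E(f)$.

▷ **From (3.22) to expansion.** Assume (3.22) with $C=1$. We use the Nash-type argument of [GMT06]. Let $\pi(A)=\delta=e^{-v}$ with $v\ge6$, and let $u(t):=\|P_t\mathbf 1_A\|_2^2$.

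Suppose that $u(1/2)\ge\delta e^{-v/4}$. For $0<t\le1/2$, the function $F:=(P_t\mathbf 1_A-u(t)/(4\delta))_+$ satisfies
$$\|F\|_2^2\ge u(t)/2,\qquad\pi(F\ne0)\le4\delta^2/u(t)\le e^{-v/2}.$$
Hence $-u'(t)=2\mathcal E(P_t\mathbf 1_A)\ge2\mathcal E(F)\ge(v/2)^au(t)$. Whether or not the supposition holds, we conclude that
$$\mathbb P(X_1\in A\mid X_0\in A)=u(1/2)/\delta\le e^{-v^a/4}.\tag{3.25}$$
Undoing the time change, $C_{\mathrm{FK}}<\infty$ implies (2.7) for every integer $n>C_{\mathrm{FK}}$. So it implies $(\mathrm T_\Psi)$.

▷ **$C_{\mathrm{dev}}\le KC_{\mathrm{FK}}$.** Keep $C=1$ in (3.22). By (3.25), $\lambda_1$ satisfies (2.4) with $L=L(\Psi)$. With $N$ from Lemma 3.3, the path segments $Z_j:=(X_t)_{(j-1)N\le t\le jN}$ form a Markov chain. The proof of Lemma 3.4 applies to them unchanged.

Let $f$ be centered with $\|f\|_\Psi=1$. By (1.2), it suffices to show that
$$\Big\|\int_0^Tf(X_t)\,\mathrm dt\Big\|_\Psi\le K\sqrt T.$$
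For $T\le N$ this follows from the triangle inequality. For $T>N$, let $M:=\lceil T/N\rceil$ and
$$Y_j:=\int_{(j-1)N}^{\min(jN,T)}f(X_t)\,\mathrm dt,\qquad j\in[M].$$
Then $\|Y_j\|_\Psi\le N$. The function $\Psi(x)/x^2$ is non-decreasing beyond some $x_1$. Hence $\|f\|_2\le K$, and
$$\Psi\Big(\frac{Y^*}{N\sqrt M}\Big)\le\Psi(x_1)+\frac1M\sum_j\Psi\Big(\frac{|Y_j|}N\Big),$$
which gives $\|Y^*\|_\Psi\le K\sqrt M$. By (3.24), $\|P_tf\|_2\le e^{-t/2}\|f\|_2$, so Lemma 3.10 gives $\mathbb ES^*\le K\sqrt M$. Proposition 3.8 concludes this step.

▷ **$C_{\mathrm{FK}}\le KC_{\mathrm{dev}}$.** Assume (2.8) with $C=1$. Let $\phi\ge0$ satisfy $\|\phi\|_2=1$, $\pi(\phi\ne0)=e^{-v}\le1/2$ and $\mathcal E(\phi)<\Lambda$. Put $h:=1/(400\Lambda)$.

By (3.23), $\langle\phi,P_h\phi\rangle>\sqrt{0.99}$. Lemma 3.2 then provides a set $A\subset\{\phi\ne0\}$ with
$$\mathbb P(X_0\in A,X_h\in A)>\tfrac9{10}\pi(A).$$
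Write $\pi(A)=e^{-w}$, so that $w\ge v$. For all $t\le h$ we have $\mathbb P(X_t\notin A\mid X_0\in A)\le1/10$. By Markov's inequality, the event
$$G:=\Big\{X_0\in A,\ X_h\in A,\ \int_0^h\mathbf 1_A(X_t)\,\mathrm dt\ge\tfrac34h\Big\}$$
has probability at least $\pi(A)/2$.

Define an operator $H$ by $\langle g,Hg'\rangle:=\mathbb E[g(X_0)g'(X_h)\mathbf 1_G]$. It is self-adjoint by reversibility. Let $k:=2\lceil w^a\rceil$. As in (3.20), the shifts of $G$ by $0,h,\dots,(k-1)h$ all occur with probability
$$\langle\mathbf 1_A,H^k\mathbf 1_A\rangle\ge2^{-k}e^{-w}.$$
On that event, $f:=\mathbf 1_A-\pi(A)$ satisfies $\int_0^{kh}f(X_t)\,\mathrm dt\ge kh/4$. Moreover $\|f\|_\Psi\le2\|\mathbf 1_A\|_\Psi<2/Q(w)$.

Apply (2.8) with $T=kh$ and $\varepsilon=\sqrt{kh}\,Q(w)/8$. We get $2^{-k}e^{-w}\le2e^{-\psi(\varepsilon)}$, and so
$$\sqrt{kh}\,Q(w)\le8Q(w+k+1).$$
For large $w$, $(\ln Q)'(w)=1/p(Q(w))\le Kw^{-a}$. Hence $Q(w+k+1)\le KQ(w)$ for all $w\ge\ln2$. Thus $kh\le K$, which gives $v^a\le w^a\le K\Lambda$. This proves (3.22) with $C=K$.

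▷ **From $(\mathrm T_\Psi)$ to (3.22).** In this last step the constants may depend on the process. By Theorem 2.2, $\lambda_n(v)\ge cv^a$ for some $n$, some $c>0$ and all $v$ beyond some $v_1\ge1$. Let $\phi\ge0$ satisfy $\|\phi\|_2=1$ and $\pi(\phi\ne0)=e^{-v}$ with $v\ge v_1$. By (3.23) and Lemma 3.2,
$$e^{-2n\mathcal E(\phi)}\le1-(1-e^{-cv^a})^2,$$
so that $\mathcal E(\phi)\ge c'v^a$ for some $c'>0$. Applying this to $(|f|-e^{v_1}\|f\|_1)_+$ gives
$$\|f\|_2^2\le K\mathcal E(f)+K\|f\|_1^2.$$
For a conservative irreducible symmetric Dirichlet form, this defective inequality implies the Poincaré inequality [Wan14, Corollary 1.2]. Irreducibility is the assumed ergodicity. Finally, the Poincaré inequality gives (3.22) in the remaining range $\ln2\le v\le v_1$, because $\|\phi\|_2^2\le2\operatorname{Var}_\pi\phi$ there. □

## 4. Conclusion

The maximal Talagrand inequality for observations of a stationary Markov chain is decided by the way the chain leaves small sets. We proved this for all Orlicz functions when the chain is reversible (Theorem 2.1), and for all stationary chains when the Orlicz function is regular (Theorem 2.2). For reversible processes, the β-heavy tailed deviation inequality is equivalent to the Latała–Oleszkiewicz inequality of exponent $1-1/\beta$ (Theorem 2.5).

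When the chain is not reversible and $\Psi$ is not regular, we have only a sufficient condition. We also do not address the versions of (1.1) without the maximum over partial sums, or with a Gaussian term involving the weak variance.
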